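# Shift Invariance Forces Admissions Processes into Linear Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Garg, and Dean (2026) describe how an admissions process reacts to one more applicant through its *instability* and *variability*. They show that a process built from $n$ queues is 1-unstable with variability at most $n$. We ask which 1-unstable processes are immune to grade inflation, in the sense that adding the same vector to every applicant's features changes no decision. We prove that queues are the only possibility. Every such process that is measurable and fills its seats has a unique set of *linear* scores, each with a fixed number of seats. On almost every pool, it admits a class obtained by filling those seats in some order. Outside a null set, its variability is exactly the number of scores. As an application, we obtain a version of Arrow's theorem for any number of seats.

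## 1 Introduction

Grades drift from year to year. A natural response is to judge applicants relative to their cohort. A school can center or standardize scores, convert them to percentiles, or look for students who differ from one another. Whatever it does next, however nonlinear, its decisions will be unchanged when everyone's scores rise together.

Judging applicants relative to one another also makes their outcomes interdependent. Dong, Garg, and Dean (2026), henceforth DGD, show that the least interdependence compatible with a capacity constraint is *1-instability*: a newcomer changes at most one existing decision. They grade 1-unstable processes by *variability*, the number of different students that a newcomer might displace. Variability one means a single ranking. Above one, they bound the variability of processes already known to consist of queues or assignment slots, and no general converse holds (Example 1).

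In this paper, we ask what a process must look like if it is both 1-unstable and immune to grade inflation. Neither requirement mentions scores, quotas, or linearity, but together they force all three. We make three contributions.

**(1)** We prove that every such measurable process is, almost everywhere, a system of linear queues with fixed capacities, in which only the order of filling seats can depend on the pool (§4). **(2)** We identify the number of queues with variability, and with the number of scores that a machine learning (ML) model needs (§4). **(3)** We derive consequences for committees and for diverse cohorts (§5). Earlier work is discussed in §2, and notation is set up in §3.

## 2 Related Work

**Queues and Reserves.** Processes in which different seats use different rankings are studied by Kominers and Sönmez (2016), Pathak et al. (2024), and Noda and Yago (2026). Banerjee, Eichhorn, and Kempe (2023) relate priority-respecting outcomes to serial dictatorships, and our Lemma 6 is a version of that known equivalence. These works take the rankings and capacities as inputs. Echenique and Yenmez (2015) derive reserves from axioms, given a partition of students into types and a priority order. We derive the rankings as well as the capacities.

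**Representations of Choice Functions.** On a finite universe, every substitutable and consistent choice function collects the maximizers of several rankings (Aizerman and Malishevski 1981). Doğan, Doğan, and Yıldız (2021) determine how many are needed under a capacity constraint. Those rankings are unstructured and do not correspond to seats. Our rejection regions are a variant of the closure operators of Koshevoy (1999). We show that shift invariance makes their interiors convex in the ordinary sense.

**Invariance in Social Choice.** With one seat, Theorem 1 is a form of the classical fact that regular shift-invariant orders are linear (Blackwell and Girshick 1954; d'Aspremont and Gevers 1977; Roberts 1980). With several seats there is no underlying order to which that fact applies. Set-valued choice has also been represented by families of linear functionals (Seidenfeld, Schervish, and Kadane 2010; De Bock and de Cooman 2019), but with a convexity axiom and without capacities.

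Our committee result extends the neutral case of the theorems of Arrow (1951) and Wilson (1972). Its closest relatives concern lotteries over a single winner (Pattanaik and Peleg 1986), fixed-size ballots (Fey 2014), and the aggregation of choice functions (Kretz and Puppe 2025). We know of no earlier derivation of seat quotas from invariance.

## 3 Model and Setting

### 3.1 Machine Learning

An applicant is a feature vector in $\mathbb R^k$, and a *pool* is a finite set $X\subset\mathbb R^k$. DGD consider models that compare one score with a cohort-dependent threshold. We allow $h$ arbitrary real-valued scores:

$$f(x;X)=\mathbf 1\{s_j(x)\ge t_j(X)\text{ for some }j\le h\}.\tag{1}$$

### 3.2 Choice Functions

A choice function $\mathcal C$ selects a subset $\mathcal C(X)\subseteq X$ from each pool. For a capacity $q\ge1$, it is *$q$-acceptant* if $|\mathcal C(X)|=\min\{q,|X|\}$. It is *$d$-unstable* if adding one applicant changes at most $d$ existing decisions.

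By Theorem 1 of DGD, a $q$-acceptant choice function is 1-unstable exactly when it is *substitutable*:

$$X\subseteq Y\implies X\cap\mathcal C(Y)\subseteq\mathcal C(X).$$

Comparing sizes shows that it is then also *consistent*: if $\mathcal C(Y)\subseteq X\subseteq Y$, then $\mathcal C(X)=\mathcal C(Y)$. Its *variability* is

$$m=\max_X\Big|\bigcup_y\mathcal C(X)\setminus\mathcal C(X\cup\{y\})\Big|.$$

We call $\mathcal C$ *measurable* if, for each $N$, the tuples $(x_1,\dots,x_N)$ with $x_1\in\mathcal C(\{x_1,\dots,x_N\})$ form a Borel set. A statement holds for *almost every pool* if, for each $N$, it holds for Lebesgue-almost every tuple. It then holds with probability one whenever the pool has a joint density.

## 4 Theoretical Analysis

All proofs are in the appendix.

### 4.1 Shift Invariance and Linear Queues

**Definition 1 (Shift Invariance).** $\mathcal C$ is *shift-invariant* if $\mathcal C(X+a)=\mathcal C(X)+a$ for every pool $X$ and every $a\in\mathbb R^k$.

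**Definition 2 (Linear Queue System).** A *linear queue system* consists of distinct unit vectors $v_1,\dots,v_n$ and positive integers $q_1,\dots,q_n$ that sum to $q$. The score of $x$ on $v_j$ is $\langle v_j,x\rangle$.

A *precedence order* $\sigma$ is a sequence in which each $j$ occurs $q_j$ times. The choice function $\mathcal C_\sigma$ reads through $\sigma$, and at each occurrence of $j$ admits the remaining applicant with the highest score on $v_j$. Ties are broken lexicographically.

We say that $\mathcal C$ *follows* the system at $X$ if $\mathcal C(X)=\mathcal C_\sigma(X)$ for some $\sigma$.

Each $\mathcal C_\sigma$ is measurable, shift-invariant, and $q$-acceptant. It is a sequential composition of queues, so it is 1-unstable by the composition theorem in the appendix of DGD.

We also need a version of variability that ignores coincidences of probability zero.

**Definition 3 (Essential Variability).** The *essential variability* $m^\circ$ is the largest $r$ for which there is a positive-measure set of tuples $(X,y_1,\dots,y_r)$, with $X$ of some fixed size, such that adding $y_1,\dots,y_r$ separately to $X$ displaces $r$ different applicants.

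Clearly $m^\circ\le m$.

### 4.2 Main Theoretical Results

**Theorem 1.** *Let $\mathcal C$ be measurable, shift-invariant, $q$-acceptant, and 1-unstable. Then there is a linear queue system, unique up to relabeling, that $\mathcal C$ follows at almost every pool.*

The theorem assumes no continuity, no preference for higher grades, and no objective function. It is the strongest possible restriction on the outcome at an individual pool, because every $\mathcal C_\sigma$ satisfies the hypotheses.

The proof studies the region of feature space in which a newcomer would be rejected. Capacity forces a rejection among any $q+1$ applicants, however close together they are, and shift invariance lets us move that rejection anywhere. From this we deduce that the region is essentially open, then that it is convex, and then that it is a polyhedron whose facet directions come from a fixed list.

**Theorem 2.** *For $\mathcal C$ as in Theorem 1, the following numbers are equal:*

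1. *the number $n$ of queues in its system;*
2. *its essential variability $m^\circ$;*
3. *the least $h$ for which a model of the form (1) reproduces $\mathcal C$ on almost every pool.*

*The minimum in (3) is attained by linear scores. In particular, $n\le m$.*

DGD show that one score cannot represent variability above one. Theorem 2 gives the exact number of scores at every level of variability, for shift-invariant processes. All of the concept drift caused by a changing pool is carried by $m^\circ$ thresholds, while the feature weights stay fixed.

Every precedence order admits the top $q_j$ applicants on $v_j$. The order therefore matters only when these groups overlap, which is rare in highly selective settings such as the following.

**Proposition 1 (Large Pools).** *Let $\mathcal C$ be as in Theorem 1, and fix any precedence order $\sigma$ for its system. If $X$ consists of $N$ independent draws from a nondegenerate Gaussian, then $\Pr[\mathcal C(X)=\mathcal C_\sigma(X)]\to1$ as $N\to\infty$.*

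### 4.3 Sharpness

The following examples are verified in Appendix A.7.

**Example 1 (Shift invariance is needed).** With two seats, admit the best student, and then the best student from a different school. If there is only one school, admit the top two. Let $x\in\mathbb R^2$ attend school $\lfloor x_2\rfloor$, and rank students lexicographically. This process is 1-unstable with variability at most two. No model (1) reproduces it on almost every pool, for any finite $h$.

**Example 2 (Null sets must be excluded).** Use the same rule on $\mathbb R$, where $x$ and $y$ share a school if $x-y\in\mathbb Z$. It satisfies the hypotheses of Theorem 1 and almost always admits the top two. Yet it admits $2$ and $\frac12$ from $\{0,\frac12,1,2\}$. Here $m^\circ=1$ and $m=2$.

**Example 3 (Instability two is too much).** On $\mathbb R$, with $e=|X|-q\ge0$, reject the lowest $\lfloor e/2\rfloor$ and the highest $\lceil e/2\rceil$ applicants. This rule is shift-invariant and 2-unstable. It follows no linear queue system at any pool with $e\ge2$.

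**Example 4 (Measurability is needed).** On $\mathbb R$, with one seat, rank applicants by a discontinuous additive bijection $\varphi:\mathbb R\to\mathbb R$.

**Example 5 (The precedence order can vary).** With two seats, admit the top student in English and the top student in Math. If one student tops both, also admit the runner-up in the subject where her lead is smaller, using English if the leads are equal. This rule satisfies the hypotheses of Theorem 1, and each precedence order is needed on an open set of pools.

## 5 Application: Committees and Diverse Cohorts

Because the system in Theorem 1 is unique, it inherits any further symmetry of the process.

**Proposition 2 (Symmetry).** *Let $\mathcal C$ be as in Theorem 1. Say that a linear map $M$ is a symmetry if $\mathcal C(MX)=M\mathcal C(X)$ for almost every $X$.*

1. *If every positive diagonal matrix is a symmetry, then each $v_j$ is a coordinate vector or its negative.*
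2. *If $k\ge2$, then some rotation is not a symmetry.*

By the first part, a 1-unstable process that ignores the origin and unit of each test cannot combine tests into a composite score. By the second, with two or more features, no measurable, shift-invariant way of filling $q$ seats from pairwise distances alone is 1-unstable. DGD suggest that seeking diverse cohorts can increase instability. For diversity defined only by Euclidean distance, the increase is unavoidable.

Now suppose that each of $k$ readers strictly ranks the applicants. A *committee rule* chooses $\min\{q,|X|\}$ applicants from each finite pool. It uses only the readers' rankings of that pool, and does not use applicants' names.

**Theorem 3 (Arrow's Theorem with $q$ Seats).** *For every 1-unstable committee rule, there are integers $a_i,b_i\ge0$ with $\sum_i(a_i+b_i)=q$ and the following property. At every profile of rankings, the admitted class results from a sequence of picks in which reader $i$'s best remaining applicant is taken $a_i$ times, and her worst remaining applicant $b_i$ times.*

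*If the rule admits the top $q$ whenever all readers agree, then every $b_i=0$.*

For $q=1$ this gives a dictator or an inverse dictator. In general, a 1-unstable committee that respects unanimity must divide its seats among its members in advance. It can never admit a compromise applicant while rejecting, for every reader, someone that reader prefers.

Finally, real processes also use categories, such as eligibility for a reserve, which cannot be shifted. Linear structure survives within each category.

**Proposition 3 (Categories).** *Let each applicant have a feature vector and one of finitely many categories. Let $\mathcal C$ be measurable, $q$-acceptant, and 1-unstable with variability $m$. Suppose it is shift-invariant on pools drawn from a single category. Then each category has at most $m$ fixed linear scores with the following property. In almost every pool, each admitted applicant has one of her category's scores on which she beats all rejected applicants of that category.*

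## 6 Conclusion

Queues are usually viewed as one convenient way to run admissions. For a 1-unstable process that is immune to grade inflation, they are essentially the only way, their scores are linear, and variability counts them. This gives a model class for prediction even when the process cannot be inspected.

We have not classified the ways in which the precedence order may depend on the pool while preserving 1-instability. It also remains open whether approximate 1-instability forces approximate queue structure.

## A Proofs

In §A.1 through §A.5, $\mathcal C$ satisfies the hypotheses of Theorem 1. "Outscores" always means strictly.

### A.1 Rejection Regions

For a pool $X$, let

$$R(X)=\{y\in\mathbb R^k:y\notin\mathcal C(X\cup\{y\})\},$$

and let $U(X)$ be the interior of $R(X)$. The set $R(X)$ is Borel, it shifts along with $X$, and $X\cap R(X)=X\setminus\mathcal C(X)$. We use two facts throughout.

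- **(R1)** If $X\subseteq Y$, then $R(X)\subseteq R(Y)$.
- **(R2)** If $Y\subseteq R(X\cup Y)$, and in particular if $Y\subseteq R(X)$, then $\mathcal C(X\cup Y)=\mathcal C(X)$ and $R(X\cup Y)=R(X)$.

Fact (R1) is substitutability. In (R2), the first equality is consistency. For the second, fix $z$. By (R1), no member of $Y$ is admitted from $X\cup Y\cup\{z\}$. Consistency then gives $\mathcal C(X\cup Y\cup\{z\})=\mathcal C(X\cup\{z\})$.

**Lemma 1 (Openness).**

*(a) Every Lebesgue density point of $R(X)$ lies in $U(X)$.*

*(b) For each fixed pool $S$, almost every pool $T$ satisfies $T\cap R(S\cup T)\subseteq U(S\cup T)$.*

*Intuition:* At every scale, a fixed fraction of nearby $q$-tuples suffice to reject a given applicant. Near a density point, one of those tuples consists of applicants who are already rejected. This is an argument in the style of Steinhaus's theorem on difference sets.

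*Proof.* (a) Let $B_\delta$ be the open ball of radius $\delta$ about $0$, and let $\beta_\delta$ be its volume. Define

$$P_\delta=\{(b_1,\dots,b_q)\in B_{2\delta}^q:0\in R(\{b_1,\dots,b_q\})\}.$$

Draw $z_0,\dots,z_q$ independently and uniformly from $B_\delta$. Almost surely exactly one is rejected, so $z_0$ is rejected with probability $1/(q+1)$. In that event $(z_i-z_0)_{i=1}^q\in P_\delta$, by shift invariance. This tuple has density at most $\beta_\delta^{-q}$. Hence

$$\operatorname{vol}(P_\delta)\ge\frac{\beta_\delta^q}{q+1}=\kappa\beta_{2\delta}^q,\qquad\text{where }\kappa=\frac{2^{-kq}}{q+1}.$$

Let $p$ be a density point of $R(X)$. Choose $\delta$ so that

$$\operatorname{vol}\big((p+B_{3\delta})\setminus R(X)\big)<\kappa\beta_{2\delta}/q.$$

Fix any $z\in p+B_\delta$. The tuples in $B_{2\delta}^q$ with $z+b_i\notin R(X)$ for some $i$ have volume less than $\kappa\beta_{2\delta}^q$. So some tuple in $P_\delta$ gives a set $Y=\{z+b_1,\dots,z+b_q\}\subseteq R(X)$. Then

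$$z\in R(Y)\subseteq R(X\cup Y)=R(X).$$

Thus $p+B_\delta\subseteq R(X)$.

(b) Write $T=\{y_1,\dots,y_N\}$ and fix $i$. Consider the tuples for which $y_i$ belongs to $R(S\cup\{y_l:l\ne i\})$ but is not a density point of it. They form a Borel set, because volumes of sections of a Borel set are Borel functions and density can be tested along rational radii. This set is null by the Lebesgue density theorem and Fubini's theorem. Outside the union of these $N$ null sets, (a) and (R1) give the claim. ∎

Call $X$ *typical* if $X\setminus\mathcal C(X)\subseteq U(X)$. Taking $S=\emptyset$ shows that almost every pool is typical, so typical pools of each size are dense. By (R2), if $z$ is rejected from a typical pool $Z$, then

$$z\in U(Z\setminus\{z\}).\tag{2}$$

### A.2 Convexity

**Lemma 2 (Convexity).** *For every pool $X$, the set $U(X)$ is convex.*

*Intuition:* Join two points of $U(X)$ by a thin tube whose wall curves inward. Finitely many applicants inside the tube cause everything in it to be rejected, including themselves. Since they are rejected, they were not needed.

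*Proof.* We begin with a claim.

*Claim.* Let $O$ be open and $w\ne0$. If $z+sw\in O$ for all sufficiently small $s\ne0$, then $z\in U(Y)$ for some finite $Y\subset O$.

To prove it, rescale $w$ so that $z+iw\in O$ for all integers $i$ with $0<|i|\le q$. Choose $\eta>0$ so that the balls of radius $2\eta$ about these points lie in $O$. Take a typical pool $\{z_0,\dots,z_q\}$ with $\|z_i-iw\|<\eta$, and let $z_\ell$ be its rejected member. Then $Y=\{z+z_i-z_\ell:i\ne\ell\}$ lies in $O$. By (2) and shift invariance, $z\in U(Y)$.

Now take distinct $a,b\in U(X)$. Put $g(t)=\varepsilon(1+t^2)$ and

$$O=\{a+t(b-a)+u:\ 0<t<1,\ u\perp(b-a),\ \|u\|<g(t)\}.$$

Choose $\varepsilon>0$ so small that the ends $t=0$ and $t=1$ of the closure $\overline O$ lie in $U(X)$. The set $K=\overline O\setminus U(X)$ is compact.

Let $z\in K$ have coordinates $(t,u)$, so that $0<t<1$ and $\|u\|\le g(t)$. Put

$$w=(b-a)+\frac{g'(t)}{g(t)}u.$$

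The point $z+sw$ has coordinates $t+s$ and $(1+sg'(t)/g(t))u$. For small $s\ne0$, the second coordinate has norm at most

$$g(t)+sg'(t)<g(t+s),$$

so $z+sw\in O$. The claim therefore applies to every $z\in K$.

By compactness and (R1), a single finite $Y\subset O$ has $K\subseteq U(Y)$. Consequently,

$$Y\subset O\subseteq U(X)\cup U(Y)\subseteq R(X\cup Y).$$

By (R2), $R(X\cup Y)=R(X)$. So the open set $O$ lies in $U(X)$, and it contains the open segment from $a$ to $b$. ∎

### A.3 Scores and Capacities

**Lemma 3 (Finitely Many Scores).** *There is a set $W$ of between $1$ and $q$ unit vectors such that, whenever $U(X)\ne\emptyset$,*

$$U(X)=\{y:\langle v,y\rangle<t_v(X)\text{ for all }v\in W\}$$

*for some thresholds $t_v(X)\in(-\infty,\infty]$.*

*Intuition:* With $q+1$ directions, we could place $q+1$ applicants so that each stands out in one direction. None of them could be rejected.

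*Proof.* Let $W$ consist of all $v$ that occur as the unique outer unit normal at some boundary point $p$ of some nonempty $U(X)$. For such $X,p,v$, we have

$$\langle v,w\rangle<0\implies p+\varepsilon w\in U(X)\text{ for all small }\varepsilon>0.\tag{3}$$

Otherwise, by convexity, the whole ray from $p$ in direction $w$ would miss $U(X)$. Separating the ray from $U(X)$ would give an outer unit normal $v'$ at $p$ with $\langle v',w\rangle\ge0$, contradicting uniqueness.

Suppose $W$ contains distinct $v_0,\dots,v_q$, arising from pairs $(X_i,p_i)$. For $l\ne i$ we have $\langle v_i,v_l-v_i\rangle<0$. By (3), some $\varepsilon>0$ satisfies $p_i+\varepsilon(v_l-v_i)\in U(X_i)$ for all $l\ne i$. Take a typical pool $\{z_0,\dots,z_q\}$ with each $z_i$ so close to $\varepsilon v_i$ that

$$p_i+z_l-z_i\in U(X_i)\qquad\text{for all }l\ne i.$$

Let $z_i$ be its rejected member, and put $Y=\{p_i+z_l-z_i:l\ne i\}$. By (2), (R1), and (R2),

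$$p_i\in U(Y)\subseteq U(X_i\cup Y)=U(X_i).$$

This is impossible, since $p_i$ is a boundary point of the open set $U(X_i)$. Hence $|W|\le q$.

A full-dimensional closed convex set is the intersection of its tangent half-spaces, meaning its supporting half-spaces at points where the supporting hyperplane is unique (Rockafellar 1970, Theorem 18.8). Applying this to $\overline{U(X)}$ and taking interiors gives the formula.

Finally, $W\ne\emptyset$, because a typical pool of size $q+1$ has $\emptyset\ne U(X)\ne\mathbb R^k$. ∎

Fix $c\in[0,1)$ such that $\langle v,w\rangle\le c$ for all distinct $v,w\in W$.

**Lemma 4 (Capacities).** *There are integers $q_v\ge0$, for $v\in W$, that sum to $q$ and have the following property. For every pool $X$, every $x\in X\cap U(X)$, and every $v\in W$, at least $q_v$ members of $X$ outscore $x$ on $v$.*

*Intuition:* We read off the capacities from a pool of widely separated groups of specialists. Any other pool can be shifted to compete for the seats of just one group.

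*Proof.* For each positive integer $L$, choose a typical pool $S_L$ made of disjoint groups $G_w$, for $w\in W$. The group $G_w$ consists of $q+1$ points within distance $1$ of $Lw$. The vector $(|\mathcal C(S_L)\cap G_w|)_{w\in W}$ has finitely many possible values. Let $(q_w)$ be one that occurs for infinitely many $L$.

Fix $X,x,v$, and let $D$ bound the norms of the points in $X$. Choose one of these $L$ so large that

$$cL+1<L-1\qquad\text{and}\qquad c(L+D+2)+D<L-1.$$

Let $X'$ and $x'$ be the shifts of $X$ and $x$ by $(L+D+2)v$, and put $P=X'\cup S_L$.

Each $G_w$ has a member rejected from $S_L$. That member lies in $U(S_L)\subseteq U(P)$, so $t_w(P)>L-1$. Hence, for every $w\ne v$, all members of $X'\cup G_v$ score below $t_w(P)$ on $w$.

Also $x'\in U(X')\subseteq U(P)$, so $t_v(P)>\langle v,x'\rangle\ge L+2$. By Lemma 3, $U(P)$ therefore contains all of $G_v$, and every member of $X'$ who does not outscore $x'$ on $v$.

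By substitutability, $\mathcal C(P)$ contains at most $q_w$ members of $G_w$ for each $w\ne v$. At least $q_v$ seats remain, and they must go to members of $X'$ who outscore $x'$ on $v$. ∎

Let $v_1,\dots,v_n$ be the vectors with $q_v>0$, and let $q_1,\dots,q_n$ be their capacities. This is our linear queue system.

A *seating* of $A\subseteq X$ is a partition into sets $A_1,\dots,A_n$ with $|A_j|=q_j$, such that every member of $A_j$ outscores every member of $X\setminus A$ on $v_j$.

**Lemma 5 (Seating).** *If $X$ is typical and $|X|>q$, then $\mathcal C(X)$ has a seating.*

*Intuition:* Near-copies of rejected applicants displace nobody. If too few admitted applicants qualified for some set of queues, near-copies would claim those queues' seats and overfill the class.

*Proof.* Let $z_j$ be a rejected applicant with the highest score on $v_j$, and call that score $\tau_j$. For $J\subseteq\{1,\dots,n\}$, put

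$$S=\{x\in\mathcal C(X):\langle v_j,x\rangle\le\tau_j\text{ for all }j\in J\}.$$

By Hall's marriage theorem, it suffices to show that $|S|+\sum_{j\in J}q_j\le q$.

Since $X$ is typical, there is an $\varepsilon>0$ with $z_j+\varepsilon v_j\in U(X)$ for all $j\in J$. On $v_j$, this point scores $\tau_j+\varepsilon$. Members of $S$, and the points $z_l+\varepsilon v_l$ for $l\ne j$, score at most $\tau_j+c\varepsilon$.

For each $j\in J$, choose a set $T_j\subset U(X)$ of $q_j$ points near $z_j+\varepsilon v_j$, and let $T$ be the union of these sets. If the points are near enough, the sets $T_j$ are disjoint, and $T_j$ is the top $q_j$ of $S\cup T$ on $v_j$. By Lemma 1(b), we may also require $T\cap R(S\cup T)\subseteq U(S\cup T)$.

By Lemma 4, no member of $T$ lies in $U(S\cup T)$. Hence $T\subseteq\mathcal C(S\cup T)$.

On the other hand, $T\subseteq R(X)$. So $T$ is disjoint from $S$, and $\mathcal C(X\cup T)=\mathcal C(X)\supseteq S$ by (R2). Substitutability gives $S\subseteq\mathcal C(S\cup T)$. Thus $|S|+|T|\le q$. ∎

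**Lemma 6 (Seatings and Precedence Orders).** *Suppose $|X|>q$ and $X$ has no ties on any $v_j$. Then $A$ has a seating if and only if $A=\mathcal C_\sigma(X)$ for some $\sigma$.*

*Proof.* Given $\sigma$, let $A_j$ be the applicants picked by queue $j$. This is a seating.

Conversely, take a seating that maximizes $\sum_j\sum_{x\in A_j}\langle v_j,x\rangle$. Each queue's top applicant in $X$ belongs to $A$. Let each queue point to the queue that seats its top applicant. These arrows contain a cycle. If its length exceeded one, giving each queue on it its top applicant would produce a seating with a larger sum.

So some queue $j$ seats its own top applicant. Begin $\sigma$ with $j$, delete that applicant and that seat, discard the queue if it is now empty, and continue by induction. ∎

### A.4 Proof of Theorem 1

Almost every pool is typical and has no ties on any $v_j$. Pools of size at most $q$ are admitted in full. Lemmas 5 and 6 therefore give existence.

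For uniqueness, suppose $\mathcal C$ follows two systems at almost every pool. Consider pools consisting of $q+1$ points very near each vector $v$ that occurs in either system. These pools contain a nonempty open set, so $\mathcal C$ follows both systems at one of them, say $X$.

The group near $v$ is the top $q+1$ of $X$ on $v$. Under any precedence order, queue $v$ takes all of its picks from that group. So in both systems, the capacity of $v$ equals the number of members of $\mathcal C(X)$ near $v$, where an absent queue has capacity zero. ∎

### A.5 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Let $h^*$ be the least number of scores in (3). We show that $h^*\le n\le m^\circ\le h^*$.

**$h^*\le n$.** Use $s_j(x)=\langle v_j,x\rangle$. Given a seating of $\mathcal C(X)$, let $t_j(X)$ be the lowest score on $v_j$ in $A_j$. When $|X|\le q$, take thresholds low enough to admit everyone.

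**$n\le m^\circ$.** Choose $\varepsilon>0$ with $c(1+3\varepsilon)+\varepsilon<1-\varepsilon$. Let $X$ consist of $q_j$ points within $\varepsilon$ of $v_j$ for each $j$, and let $y_j$ lie within $\varepsilon$ of $(1+3\varepsilon)v_j$.

All of $X$ is admitted. In $X\cup\{y_j\}$, every precedence order rejects the member of the $j$th group who scores lowest on $v_j$. So for almost every such tuple, $y_1,\dots,y_n$ displace different applicants.

**$m^\circ\le h^*$.** Fix a model with $h^*$ scores, and put $r=m^\circ$. There is a tuple $(X,y_1,\dots,y_r)$ such that $y_i$ displaces $x_i$, the $x_i$ are distinct, and the model is correct on every subpool of the tuple.

Let $X_i=X\cup\{y_l:l\ne i\}$. By substitutability,

$$\mathcal C(X_i)\subseteq\big(\mathcal C(X)\setminus\{x_l:l\ne i\}\big)\cup\{y_l:l\ne i\}.$$

The right side has at most $q$ members, and $|X|\ge q$, so equality holds. Thus $x_i$ is admitted from $X_i$, while every other $x_l$ is rejected. Some score must then rank $x_i$ strictly above all the other $x_l$. Different $i$ require different scores, so $r\le h^*$. ∎

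*Proof of Proposition 1.* If the top $q$ applicants on different scores are disjoint, all precedence orders agree. This event has probability tending to one by the asymptotic independence of Gaussian extremes (Sibuya 1960). We include the argument.

Fix two scores and standardize them. Their correlation is less than one. Fix $L$, and choose $u$ so that each score exceeds $u$ with probability $L/N$. If both exceed $u$, their sum exceeds $2u$. The sum has variance less than four, so this has probability $o(1/N)$.

If the two top-$q$ groups overlap, then either some applicant exceeds $u$ on both scores, or fewer than $q$ applicants exceed $u$ on one of them. The limit superior of the probability of overlap is therefore at most $2\Pr[\mathrm{Poisson}(L)<q]$. Let $L\to\infty$, and sum over pairs of scores. ∎

### A.6 Proofs for Section 5

*Proof of Proposition 2.* Let $M$ be an invertible symmetry. Since $\langle v,Mx\rangle=\langle M^\top v,x\rangle$, the process also follows the system with vectors $M^\top v_j/\|M^\top v_j\|$ at almost every pool. By uniqueness, these vectors are a permutation of the $v_j$.

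A vector with two nonzero coordinates takes infinitely many directions under positive diagonal matrices. For $k\ge2$, every unit vector takes infinitely many directions under rotations. Both parts follow. ∎

*Proof of Theorem 3.* Let reader $i$ rank $\mathbb R^k$ by coordinate $i$, breaking ties lexicographically. The committee rule then defines a measurable, shift-invariant, $q$-acceptant, 1-unstable choice function. Every positive diagonal matrix is a symmetry.

By Theorem 1 and Proposition 2, this function follows a system of signed coordinate vectors at almost every pool. Let $a_i$ and $b_i$ be the capacities of the $i$th coordinate vector and its negative.

Every profile of strict rankings is induced by a nonempty open set of pools. The system is followed at one of those pools, which gives the required sequence of picks for that profile.

Finally, if $b_i>0$, then reader $i$'s worst applicant is always admitted. This violates the unanimity condition on a pool of size $q+1$. ∎

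*Proof of Proposition 3.* Fix a category $\theta$. By Theorems 1 and 2, the restriction of $\mathcal C$ to that category has a system with $n\le m$ queues.

For a mixed pool $X$, let $R_\theta(X)$ be the set of feature vectors at which an applicant of category $\theta$ would be rejected. Facts (R1) and (R2) do not use shift invariance. The proof of Lemma 1 uses it only for auxiliary pools of size at most $q+1$, which can be taken in category $\theta$. So, for almost every $X$, the rejected applicants of category $\theta$ are interior to $R_\theta(X)$.

Suppose an admitted $x$ of category $\theta$ violates the conclusion. Then for every $j$, the best rejected applicant $z_j$ of that category on $v_j$ scores at least as high as $x$. Construct $T$ in category $\theta$ as in Lemma 5, with $J=\{1,\dots,n\}$ and $S=\{x\}$. The same argument admits all $q+1$ members of the single-category pool $S\cup T$, a contradiction. ∎

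### A.7 Verification of the Examples

**Examples 1 and 2.** An applicant is admitted exactly when one of the following holds:

- Everyone ranked above her, if anyone, attends a single school other than hers.
- The whole pool attends one school, and she is in the top two.

Both conditions survive the removal of other applicants, so the rule is substitutable. Its variability is at most $q=2$. In Example 2, starting from $\{\frac12,1\}$, adding $2$ displaces $1$, and adding $\frac23$ displaces $\frac12$.

For Example 1, suppose that $h$ scores suffice. From each of many schools, take one student with first coordinate in $(0,1)$ and one with first coordinate in $(1,2)$. Choose them so that the model is correct on every subpool.

Apply the Erdős–Szekeres theorem once for each score. Among the lower students, it gives three, ranked $x\succ y\succ z$, along which every score is weakly monotone. Add the higher student from the school of $x$. In this four-person pool, $y$ is admitted and both $x$ and $z$ are rejected. Some score must rank $y$ strictly above both, which contradicts monotonicity.

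**Example 3.** When $|X|\ge q$, a newcomer increases the number of rejections at exactly one end. At that end, the rejected set gains one member. At the other end, it can gain only the newcomer. So at most one existing applicant loses a seat, and hence at most one gains a seat.

On $\mathbb R$, every linear queue system admits the highest or the lowest applicant. This rule admits neither when $e\ge2$.

**Example 4.** The rule is a shift-invariant ranking. If it followed a system at almost every pool, then $\varphi(t)$ would have one fixed sign for almost every $t>0$. Every positive number is a sum of two such $t$, so the sign would be the same for all $t>0$. Then $\varphi$ would be monotone and additive, and hence continuous.

**Example 5.** Break ties within each subject lexicographically. A student who tops a subject still does so when others are removed. Suppose instead that $z$ is admitted as the runner-up to a student $u$ who tops both subjects. If $u$ is removed, then $z$ tops her subject. If $u$ remains, her lead over $z$ is unchanged, and her lead in the other subject can only grow. So $z$ stays admitted, and the rule is substitutable.

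Near the pool $\{(10,10),(2,0),(0,1)\}$, the rule agrees only with filling the Math seat first. Near $\{(10,10),(1,0),(0,2)\}$, it agrees only with filling the English seat first. ∎
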